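# The Radius at Which Spurious Modes Appear in Joint Estimation of Many Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan, Yang, Narisetty and Liang estimate $K$ precision matrices by a posterior mode, which they make unique by confining it to a spectral norm ball where the objective is convex. We determine how far this ball can be enlarged. Let $n$ be the sample size per class and $t$ the average entry size at which the prior switches from spike to slab. We consider standardized, well-conditioned Gaussian models with few edges, $p\ge 2n$ variables and $K\gg\log p$ classes. The spike has slope of order $\sqrt{(\log p)/n}$, and the convex ball contains the truth with room to spare. The objective then has a single stationary point up to radius $2.59\,t\sqrt n$, at least $\sqrt K$ times the convexity radius. If the slab is nearly flat, it has exponentially many spurious local minimizers at radius $3.26\,t\sqrt n$. For Euclidean group penalties that flatten abruptly at $t\gg(\log p)/\sqrt n$, the threshold is asymptotically exactly $\tfrac{3\sqrt3}{2}t\sqrt n$.

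## 1 Introduction

Nonconvex penalties reduce the bias of the graphical Lasso, but the resulting objective can have several local minimizers. A common remedy is to bound the spectral norm of the precision matrix by a radius $B$, chosen so that the curvature of the likelihood outweighs the concavity of the penalty [10, 6].

The choice is more restrictive when $K$ related graphs are estimated together. Gan et al. [7] link the classes through a spike and slab Lasso prior with spike scale $v_0$, raised to a power $\alpha\ge1$. Their Theorem 1 gives convexity for
$$B<B_0:=\sqrt{2nv_0^2/(\alpha K)}.$$
This is why they need $\alpha$ to be at least of order $K\log p$. A convexity radius also underlies the subsequent GemBag method [12]. These results leave open whether anything goes wrong at larger radii.

In this paper, we locate the radius at which spurious modes, meaning local minimizers far from the truth, first appear. For standardized Gaussian models with few edges, many classes and a nearly flat slab, we find it within a factor $\sqrt{\pi/2}$ for the prior of [7], and exactly for its Euclidean analogue. The modes we construct are false cliques on $3n/2$ variables. The main work is to prove that no other graph, even one chosen after seeing the data, produces a spurious mode below the Euclidean threshold. The same proof shows that a sufficiently steep slab makes the constraint unnecessary.

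Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses the EM algorithm. The proofs are in the Supplementary Material.

## 2 Method

We observe independent vectors $Y_{k,1},\dots,Y_{k,n}\sim N_p(0,\Sigma_k)$ for $k=1,\dots,K$. Let $\Theta_k^0=\Sigma_k^{-1}$ and $S_k=n^{-1}\sum_iY_{k,i}Y_{k,i}^T$. We write $\operatorname{av}$ for the average over $k$. For $\boldsymbol\theta_{ij}=(\theta_{1,ij},\dots,\theta_{K,ij})$ and $q\in\{1,2\}$, put $|\boldsymbol\theta_{ij}|_q=(\operatorname{av}|\theta_{k,ij}|^q)^{1/q}$, so that $|\cdot|_1\le|\cdot|_2$.

### 2.1 Bayesian Formulation

We study the minimization of
$$L(\boldsymbol\Theta)=\operatorname{av}\{\operatorname{tr}(S_k\Theta_k)-\log\det\Theta_k+\tau\operatorname{tr}\Theta_k\}+\sum_{i\ne j}\rho(|\boldsymbol\theta_{ij}|_q)\tag{2.1}$$
over $\Omega_B=\{\boldsymbol\Theta:\Theta_k\succ0,\ \|\Theta_k\|_2\le B\text{ for all }k\}$. Here $\tau\ge0$, and $\rho$ is concave, nondecreasing and continuously differentiable, with $\rho(0)=0$. We call $\lambda_1=\lim_{x\to\infty}\rho'(x)$ the slab slope.

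The prior of [7] has Laplace scales $v_0<v_1$ and inclusion probability $p_1$. After multiplication by $2/(nK)$, its objective is (2.1) up to an additive constant, with $q=1$ and
$$\rho'(x)=\lambda_1+\frac{\lambda_0-\lambda_1}{1+e^{\Lambda(x/t-1)}},\tag{2.2}$$
where
$$\lambda_l=\frac{\alpha}{nv_l},\qquad \Lambda=K\log\frac{v_1}{v_0}+\log\frac{1-p_1}{p_1},\qquad t=\frac{\Lambda}{K(1/v_0-1/v_1)}.$$
A pair has posterior inclusion probability above $1/2$ exactly when $|\boldsymbol\theta_{ij}|_1>t$. A second example is the group version of the MCP [13], with $q=2$ and $\rho'(x)=\lambda_0(1-x/t)_+$.

### 2.2 Parameter Estimation

A point of $\Omega_B$ is *stationary* if the directional derivative of $L$ toward every point of $\Omega_B$ is nonnegative. Local minimizers are stationary. By convexity of the norm, a stationary $\boldsymbol\Theta$ satisfies, for every $\boldsymbol\Theta'\in\Omega_B$,
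$$\operatorname{av}\langle S_k+\tau I-\Theta_k^{-1},\Theta_k-\Theta_k'\rangle+\sum_{i\ne j}\rho'(|\boldsymbol\theta_{ij}|_q)\big(|\boldsymbol\theta_{ij}|_q-|\boldsymbol\theta'_{ij}|_q\big)\le0.\tag{2.3}$$
We begin with an elementary fact that holds for any data.

**Theorem 1** *If $\rho'$ is $\mu$-Lipschitz, then any two distinct stationary points satisfy*
$$\max_k\|\Theta_k\|_2\cdot\max_k\|\Theta_k'\|_2\ge1/\mu.$$

**Remark.** For (2.2), we may take $\mu=1/(2B_0^2)$. If the estimator of [7] has norm $b$ and its constraint is inactive, it remains the only stationary point for all larger radii $B<2B_0^2/b$. Thus the convexity radius can essentially be squared. To go further, we use the randomness of the data.

## 3 Theoretical Guarantees

**Notations:** Put $w=\sqrt{(\log p)/n}$. Let $E$ be the set of ordered pairs $i\ne j$ with $\boldsymbol\theta^0_{ij}\ne0$, and let $s=|E|$. The norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius, spectral and entrywise maximum norms. Limits are taken as $n\to\infty$, and all quantities other than $M$, $C_1$ and $\epsilon$ may vary with $n$. The constants $c,C,C_2,C_3$ depend only on $M$ and $C_1$.

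### 3.1 Conditions

(A.1) Model: $p\ge2n$, $K\le p$ and $w\to0$. Each $\Sigma_k$ has unit diagonal and eigenvalues in $[1/M,M]$.

(A.2) Spike: $\rho'(0)+\tau\le C_1w$, and $\rho'(t_0)\ge16w$ for a number $t_0\ge w$.

(A.3) Sparsity: $K(s+1)t_0^2\to0$.

Condition (A.2) says that the penalty dominates the noise on groups of size at most $t_0$. When $K$ and $t_0\sqrt n$ are polylogarithmic in $n$, (A.3) allows $n/\mathrm{polylog}(n)$ edges. No incoherence or minimal signal condition is imposed.

### 3.2 Absence of Spurious Modes

**Theorem 2** *Assume (A.1)–(A.3) and $B\ge2M$, and fix $\epsilon\in(0,1)$. Suppose that one of the following holds:*

*(i) $K/\log p\to\infty$, $\;t_0\sqrt n/\log p\to\infty$, and*
$$B\le(1-\epsilon)\tfrac{3\sqrt3}{2}\,t_0\sqrt n;$$

*(ii) $n\lambda_1t_0\ge C_2\log p$ for a sufficiently large $C_2$. Here $K=1$ and $B=\infty$ are allowed.*

*Then, with probability tending to one, every stationary point satisfies*
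$$\sum_{i\ne j}|\boldsymbol\theta_{ij}-\boldsymbol\theta_{ij}^0|_2^2\le Csw^2,\qquad \max_k\|\Theta_k-\Theta_k^0\|_2\le Cw\sqrt{K(s+1)}\to0.$$
*If also $s=0$, or $\rho'$ is $1/(4M^2)$-Lipschitz, there is exactly one stationary point.*

A radius of the same order remains safe for graphs with many more edges, under a degree condition like that of [7]. The error is now measured in symmetrized Kullback–Leibler divergence.

**Theorem 3** *Let $q=1$. Assume (A.1), (A.2) and $(d+1)w\to0$, where $d$ is the maximal degree of $E$. If*
$$M\le B\le c\,t_0\sqrt{nK/(K+\log p)},$$
*then, with probability tending to one, every stationary point satisfies*
$$\operatorname{av}\langle\Sigma_k-\Theta_k^{-1},\Theta_k-\Theta_k^0\rangle\le C(s+p)w^2.$$

### 3.3 Existence of Spurious Modes

Define
$$\gamma_2=\tfrac{3\sqrt3}{2}=2.598\ldots,\qquad \gamma_1=\gamma_2\sqrt{\pi/2}=3.256\ldots$$

**Theorem 4** *Assume (A.1)–(A.3) and $K/\log n\to\infty$, and fix $\epsilon\in(0,1)$. Let $t_1\ge t_0$ satisfy $\int_{t_1}^\infty(\rho'(x)-\lambda_1)\,dx\le p^{-4}$. If $q=2$, assume $\lambda_1=0$. Suppose that*
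$$(1+\epsilon)\gamma_qt_1\sqrt n\le B<\infty,\qquad B(\tau+\lambda_1\sqrt n)\to0.$$
*Put $m=\lfloor3n/2\rfloor$. With probability tending to one, $L$ has at least $\frac12\binom{p-s}{m}$ local minimizers in $\Omega_B$, each with $\max_k\|\Theta_k\|_2\ge B/6$. Each of them has $|\boldsymbol\theta_{ij}|_q\ge t_1$ for all pairs in some set of $m$ variables that are isolated in the true graph.*

When $q=2$, $\lambda_1=0$ and $t_1/t_0\to1$, Theorems 2(i) and 4 give the exact threshold $\frac{3\sqrt3}{2}t_0\sqrt n$. This covers (2.2) with a flat slab, $\lambda_0\ge32w$ and $\Lambda\gg\log p$. For the group MCP, we may take $t_1=t$ and $t_0=(1-16w/\lambda_0)t$, so the two bounds are arbitrarily close when $\lambda_0/w$ is a large constant.

The constant has a simple origin. On $m>n$ independent variables, the constrained maximum likelihood estimate is close to $B$ times the projection onto the null space of the sample covariance. Its off-diagonal entries have root mean square about $B\sqrt{n(m-n)/m^3}$, which is largest at $m=3n/2$. Once the groups reach the flat part of the penalty, nothing pulls them back to zero.

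**Corollary 5** *Consider the prior of [7] with $p_1\le1/2$, $v_1\ge2v_0$, $B_0\ge\sqrt2M$ and $32w\le\lambda_0\le C_1w-\tau$. Assume (A.1), $K/\log p\to\infty$ and $K(s+1)t^2\to0$. Each of the following holds with probability tending to one.*

*(a) If $2M\le B\le2.59\,t\sqrt n$, there is exactly one stationary point.*

*(b) If $n\lambda_1t\to0$ and $B=\beta t\sqrt n$ for a fixed $\beta\ge3.26$, there are at least $\frac12\binom{p-s}{m}$ local minimizers. The inclusion probabilities at each of them select a false clique on $m$ variables.*

The radius in (a) is at least $\sqrt{\alpha K}\,B_0$. Part (b) also shows that the slab condition in Theorem 2(ii) cannot be weakened by more than a factor of order $\log p$.

### 3.4 Comparisons with Existing Works

Loh and Wainwright [10] and Gan et al. [6, 7] obtain uniqueness from convexity, at a radius of order $\mu^{-1/2}$. That argument applies to any data. Theorem 2 uses the model, and in return reaches a radius that Theorem 4 shows to be optimal, up to the factor $\sqrt{\pi/2}$ when $q=1$. Loh and Wainwright [9] control all stationary points without convexity, but under an $\ell_1$-type side constraint. Theorem 2(ii) requires no side constraint.

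Zhang et al. [14] construct bad local minimizers for separable penalties in regression, using a specially chosen design. Those in Theorem 4 arise from sampling noise alone, even when every $\Sigma_k=I$. Carter [3] studies when penalized likelihood estimates exist for singular sample covariances. Bernstein et al. [2] relate nonexistence of maximum likelihood estimates to positive semidefinite matrices that are supported on the graph and annihilate the data. Approximate versions of such matrices appear in our proof, where the question is how large their entries can be.

We do not close the factor $\sqrt{\pi/2}$ for $q=1$, and we do not determine the threshold for bounded $K$. The nearly flat slab in Corollary 5(b) is allowed by Theorem 1 of [7], but is flatter than the slabs in their consistency theorem.

## 4 Computation: the EM Algorithm

The M-step of [7] minimizes a strictly convex weighted graphical Lasso objective with weights $\rho'(|\boldsymbol\theta_{ij}|_1)$. At the current iterate, this objective has the same directional derivatives as $L$. The fixed points of EM are therefore exactly the stationary points of $L$. Under Corollary 5, EM has one fixed point in case (a) and exponentially many in case (b). We make no claim about which one a given initialization reaches.

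# Supplementary Material

## 1 Proofs of the Main Results

Let $W_k=S_k-\Sigma_k$. A product of two unit-variance Gaussians has variance at most 2, so Bernstein's inequality gives $\mathbb P(|W_{k,ij}|>4w)\le p^{-4+o(1)}$. Except in Section 1.1, we work on the event
$$\max_k\|W_k\|_\infty\le4w,$$
whose probability tends to one under (A.1).

Let $V$ be the set of nodes incident to $E$. Then $|V|\le s$, and each $\Sigma_k$ is block diagonal with an identity block on $V^c$. Under (A.2) and (A.3), we have $s=o(n)$, $K\le n$ eventually, and $w\sqrt{K(s+1)}=o(w/t_0)=o(1)$.

### 1.1 Proof of Theorem 1

Put $\Delta_k=\Theta_k-\Theta_k'$. Adding (2.3) to the same inequality with the two points exchanged gives
$$\operatorname{av}\operatorname{tr}\big(\Theta_k'^{-1}\Delta_k\Theta_k^{-1}\Delta_k\big)\le\mu\sum_{i\ne j}|\boldsymbol\theta_{ij}-\boldsymbol\theta_{ij}'|_q^2\le\mu\operatorname{av}\|\Delta_k\|_F^2.$$
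Each trace is at least $\|\Delta_k\|_F^2/(\|\Theta_k\|_2\|\Theta_k'\|_2)$. ∎

### 1.2 Proof of Theorem 2

Fix a stationary point. Define the set of large false pairs
$$H=\{(i,j)\notin E:\ i\ne j,\ |\boldsymbol\theta_{ij}|_q>t_0\},\qquad h=|H|.$$
Let $\mathcal Z$ be the set of off-diagonal pairs outside $E\cup H$. Let $U$ be the set of nodes incident to $E\cup H$, so that $|U|\le s+h$.

Step 1 proves the error bounds when $h\le s$. Steps 2–4 show that $h>s$ is impossible. All $o(1)$ terms are uniform over stationary points.

**Step 1. A basic inequality.** We first use a screening argument of the kind in [4]. Obtain $\boldsymbol\Theta'\in\Omega_B$ by deleting all off-diagonal entries outside $U\times U$. Convexity and Fischer's determinant inequality give
$$\langle-\Theta_k^{-1},\Theta_k-\Theta_k'\rangle\ge\log\det\Theta_k'-\log\det\Theta_k\ge0.$$
On the deleted pairs, $|S_{k,ij}|\le4w$ and the penalty has slope at least $16w$. Hence (2.3) forces $\boldsymbol\Theta=\boldsymbol\Theta'$. For $i\notin U$, stationarity then gives $\theta_{k,ii}=1/(S_{k,ii}+\tau)=1+O(w)$.

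Let $\Delta_k=(\delta_{k,ij})$ equal $\Theta_k-\Theta_k^0$ on $U\times U$ and zero elsewhere. Let $\nu_{k,i}>-1$ be the eigenvalues of $\Sigma_k^{1/2}\Delta_k\Sigma_k^{1/2}$. At most $|U|$ of them are nonzero. Define
$$Q_k=\sum_i\{\nu_{k,i}-\log(1+\nu_{k,i})\},\qquad R_k=\sum_i\Big\{\log(1+\nu_{k,i})-\frac{\nu_{k,i}}{1+\nu_{k,i}}\Big\},$$
$$\ell_k=\sum_{\mathcal Z}|\delta_{k,ij}|,\qquad T=\sum_H|\boldsymbol\delta_{ij}|_q,\qquad F^2=\operatorname{av}\|\Delta_k\|_F^2.$$
Write $Q,R,\ell$ for the averages over $k$. We have $\langle\Sigma_k-\Theta_k^{-1},\Delta_k\rangle=Q_k+R_k$. The summands of $Q_k$ and $R_k$ are at least $c\min(\nu^2,|\nu|)$ and $c\min(\nu^2,1)$ respectively. Therefore
$$Q\ge c\min(F^2,F/\sqrt K),\qquad R\ge c\min(F^2,1/K).\tag{1}$$
Applying (2.3) with $\Theta_k'=\Theta_k-\Delta_k$ yields
$$Q+R+16w\ell+\lambda_1T\le-\operatorname{av}\langle W_k,\Delta_k\rangle-\tau\operatorname{av}\operatorname{tr}\Delta_k+C_1w\sqrt s\,F.\tag{2}$$

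Suppose $h\le s$. The right side of (2) is then at most $4w\ell+Cw\sqrt sF$. Since $w\sqrt{Ks}\to0$, (1) gives $F\le Cw\sqrt s$. Both error bounds follow, the second because $\|\Delta_k\|_2\le\sqrt KF$.

From now on suppose $h>s$, so that $|U|\le2h$. Treating the cases $KF^2\le1$ and $KF^2>1$ separately in (1), we get
$$C_1w\sqrt sF\le R/2+\eta Q+Cw^2s,\qquad \eta:=Cw\sqrt{Ks}=o(w/t_0).$$
Negative eigenvalues lie in $(-1,0)$, so
$$-\tau\operatorname{tr}\Delta_k\le\tau M\sum_i(-\nu_{k,i})_+\le Cw\sqrt{hR_k}\le R_k/2+Cw^2h.$$
Thus (2) becomes
$$(1-\eta)Q+16w\ell+\lambda_1T\le-\operatorname{av}\langle W_k,\Delta_k\rangle+Cw^2h.\tag{3}$$

**Step 2. Reduction to a finite set.** We need a deterministic bound $B_*\le p^4$ on $\|\Theta_k\|_2$. In case (i), take $B_*=(1-\epsilon)\gamma_2t_0\sqrt n$. In case (ii), applying (2.3) with $\boldsymbol\Theta'=\boldsymbol\Theta/2$ gives
$$\operatorname{av}\operatorname{tr}(S_k\Theta_k)+\lambda_1\sum_{i\ne j}|\boldsymbol\theta_{ij}|_1\le p.$$
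Here $\lambda_1\ge1/n$, $S_{k,ii}\ge1/2$ and $|S_{k,ij}|\le2$. Hence $\operatorname{tr}\Theta_k\le2K(p+2np)\le p^4$, and we take $B_*=p^4$.

For each $k$ and each possible $H$, consider all symmetric matrices $\Delta$ supported on $U\times U$ with $0\prec\Theta_k^0+\Delta\preceq B_*I$. At most $4h$ of their entries outside $\mathcal Z$ can be nonzero. Partition these matrices into at most $p^{28h}$ cells by locating each such entry in an interval of length $p^{-2}$. In each nonempty cell, fix a deterministic representative that minimizes $(1-\eta)Q_k+8w\ell_k$ to within $w^2$.

Let $\Delta_k^*$ represent the cell of $\Delta_k$. Then
$$-\langle W_k,\Delta_k\rangle\le-\langle W_k,\Delta_k^*\rangle+4w(\ell_k+\ell_k^*)+16whp^{-2}.$$
Insert this in (3) and use the minimizing property. Dropping the stars, we obtain representatives that satisfy
$$(1-\eta)Q+4w\ell+\lambda_1T\le-\operatorname{av}\langle W_k,\Delta_k\rangle+Cw^2h,\tag{4}$$
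together with $|\boldsymbol\delta_{ij}|_q\ge(1-o(1))t_0$ on $H$. The rest of the proof concerns these representatives.

**Step 3. A likelihood ratio bound.** We use the counting argument of [1], applied to a nonlinear transform of $\Delta_k$. Put $B'=MB_*$, which is at least 8 for large $n$, and
$$\Gamma_k=\tfrac12\Delta_k-\tfrac1{4B'}\Delta_k\Sigma_k\Delta_k.$$
The eigenvalues of $\Sigma_k^{1/2}\Gamma_k\Sigma_k^{1/2}$ are $\nu'=\nu/2-\nu^2/(4B')$, where $-1<\nu\le B'$. They satisfy $\nu'>-1$ and
$$(1+\nu')^2-(1+\nu)=\nu^2\Big\{\frac14\Big(1-\frac{\nu}{2B'}\Big)^2-\frac1{2B'}\Big\}\ge0.\tag{5}$$

The likelihood ratio of the precision matrix $\Theta_k^0+\Gamma_k$ to $\Theta_k^0$ has mean one. By Markov's inequality,
$$\sum_i\log(1+\nu'_{k,i})-\operatorname{tr}(S_k\Gamma_k)\le64w^2h$$
except with probability $p^{-32h}$. For each $h$, there are at most $Kp^{2h}p^{28h}$ choices of class, set $H$ and representative. So the inequality holds for all of them and all $h\ge1$ with probability tending to one. Doubling it and using (5) and $\Sigma_k\succeq I/M$ gives
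$$-\langle W_k,\Delta_k\rangle\le Q_k-\frac{\operatorname{tr}(\Delta_kS_k\Delta_k)}{2M^2B_*}+128w^2h.\tag{6}$$

We also need a rough bound on $Q$. From (4) and $\|W_k\|_\infty\le4w$,
$$(1-\eta)Q\le4wT+4w\sqrt sF+4w\operatorname{av}\sum_i|\delta_{k,ii}|+Cw^2h.$$
Each of the two middle terms is at most $Q/4+Cw^2h$. For the first, use (1). For the second, use $\sum_i|\delta_{k,ii}|\le M\sum_i|\nu_{k,i}|$. Hence $Q\le C(wT+w^2h)$.

Now combine (4) and (6), using $h\le2T/t_0$ and $\eta\le w/t_0\le1$:
$$B_*^{-1}\operatorname{av}\operatorname{tr}(\Delta_kS_k\Delta_k)+w\ell+\lambda_1T\le C_3\frac{w^2}{t_0}T.\tag{7}$$
In case (ii), this is a contradiction as soon as $C_2>C_3$.

**Step 4. The constant in case (i).** Put $A_k=\Delta_k/B_*$ and $\Phi=\operatorname{av}\|A_k\|_F^2$. The lower bound on the groups in $H$ gives $\Phi\ge h/(7n)$ and $T\le2B_*^2\Phi/t_0$. Also $w^2B_*/t_0^2\le3\log p/(t_0\sqrt n)\to0$. Dividing (7) by $B_*$ therefore gives
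$$\operatorname{av}\operatorname{tr}(A_kS_kA_k)+w\operatorname{av}\sum_{\mathcal Z}|A_{k,ij}|=o(\Phi).\tag{8}$$
Moreover, $-\zeta I\preceq A_k\preceq I$ with $\zeta=M/B_*\to0$.

Fix $i\in U$. Let $a_k$ be the $i$th column of $A_k$, so that $\|a_k\|\le1$, and let $J_i=\{j\notin V:(i,j)\in H\}$. Define nonnegative numbers $r_i,x_i,y_i$ by
$$r_i^2=\operatorname{av}\|\Sigma_k^{1/2}a_k\|^2,\qquad x_i^2=\operatorname{av}A_{k,ii}^2,\qquad y_i^2=\operatorname{av}\|(a_k)_{J_i}\|^2.$$
Since $y_i^2\ge(1-o(1))|J_i|t_0^2/B_*^2$, we have
$$\sqrt{|J_i|/n}\le(1-\epsilon+o(1))\gamma_2y_i.$$

Apply Lemma 6 below to each $a_k$, with $J=J_i$. Its $\ell_1$ term involves only entries in $\mathcal Z$. That term may be capped at $\sqrt M$, since the left side of the lemma is at most $\sqrt M$. Minkowski's inequality over $k$ gives
$$(1-o(1))r_i\le(1-\epsilon+o(1))\gamma_2y_i^2+e_i,\qquad \sum_{i\in U}e_i^2=o(\Phi).\tag{9}$$
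Here $e_i$ collects the last three terms of the lemma. The $S_k$ term and the capped $\ell_1$ term are controlled by (8), using $\min(u,\sqrt M)^2\le\sqrt M\,u$. The $\xi_k$ term contributes at most $Chw^2/K=o(h/n)$, because $K/\log p\to\infty$.

Suppose first that $i\notin V$, and put $z=(x_i^2+y_i^2)^{1/2}$. Since $\Sigma_k$ has an identity block on $V^c$, we have $z\le\min(r_i,1)$. The relation $(A_k+\zeta I)(I-A_k)\succeq0$ gives $\|a_k\|^2\le|A_{k,ii}|+\zeta$. Hence $z^2\le x_i+\zeta$, and so $x_i^2\ge z^4-2\zeta z^2$. As $\max_{z\ge0}z(1-z^2)=1/\gamma_2$,
$$y_i^2\le z^2(1-z^2)+2\zeta z^2\le(1/\gamma_2+2\zeta)\,r_i.$$
Inserting this in (9) gives $(\epsilon-o(1))r_i\le e_i$. Consequently $\sum_{i\in U\setminus V}r_i^2=o(\Phi)$.

For $i\in V$, (9) and $y_i\le1$ give $r_i\le C(y_i+e_i)$. By symmetry of $A_k$,
$$\sum_{i\in V}y_i^2\le M\sum_{j\in U\setminus V}r_j^2=o(\Phi).$$
Altogether $0<\Phi\le M\sum_{i\in U}r_i^2=o(\Phi)$, a contradiction. Thus $h\le s$, and the error bounds hold.

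Finally, the minimizer over $\Omega_{2M}$ has norm at most $M+o(1)$ by these bounds, so it is stationary in $\Omega_B$. If $s=0$, then $U$ is empty and Step 1 determines the stationary point. If $\rho'$ is $1/(4M^2)$-Lipschitz, uniqueness follows from Theorem 1. ∎

### 1.3 Proof of Theorem 3

Bernstein's inequality implies $\mathbb E\exp\{cn\min(W_{k,ij}^2,1)\}\le2$. Independence across classes and a union bound then give
$$\max_{i,j}|\boldsymbol W_{ij}|_2\le C\sqrt{(K+\log p)/(nK)}$$
with probability tending to one.

Define $H$ as above. Put $\Delta_k=\Theta_k-\Theta_k^0$ and
$$D_k=\langle\Sigma_k-\Theta_k^{-1},\Delta_k\rangle\ge\|\Delta_k\|_F^2/(MB).$$
Apply (2.3) with $\boldsymbol\Theta'=\boldsymbol\Theta^0$. The penalty dominates the noise on $\mathcal Z$, so
$$\operatorname{av}D_k\le\sum_H|\boldsymbol W_{ij}|_2|\boldsymbol\delta_{ij}|_2+\operatorname{av}\langle G_k,\Delta_k\rangle,$$
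where $G_k$ equals $Cw\operatorname{sign}(\delta_{k,ij})$ on $E$ and the diagonal, and zero elsewhere.

Since $|\boldsymbol\delta_{ij}|_2>t_0$ on $H$, the first term is at most $(MB/t_0)\max_{i,j}|\boldsymbol W_{ij}|_2\operatorname{av}D_k$. By the condition on $B$, this is at most $\frac14\operatorname{av}D_k$.

For the second term, $\|G_k\|_2\le C(d+1)w\to0$ and $\|G_k\|_F^2\le C(s+p)w^2$. In an eigenbasis of $\Sigma_k^{1/2}\Delta_k\Sigma_k^{1/2}$, we can therefore write $\langle G_k,\Delta_k\rangle=\sum_ig_i\nu_i$, with $\max_i|g_i|=o(1)$ and $\sum_ig_i^2\le C(s+p)w^2$. Here $D_k=\sum_i\nu_i^2/(1+\nu_i)$. For small $|g|$ and all $\nu>-1$, we have $g\nu\le\nu^2/(4(1+\nu))+Cg^2$. The result follows. ∎

### 1.4 Proof of Theorem 4

Note that $B\to\infty$, since $t_1\ge w$. Fix a set $U\subset V^c$ of size $m$. In Steps 1 and 2, all matrices are restricted to $U$.

**Step 1. The solution under the slab alone.** Let $f_k(\Theta)=\operatorname{tr}(S_k\Theta)-\log\det\Theta$. This function is $B^{-2}$-strongly convex on $\{0\prec\Theta\preceq BI\}$. Its minimizer $\Theta_k^*$ replaces each eigenvalue $\sigma$ of $S_k$ by $\min(B,1/\sigma)$.

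Let $P_k$ be the projection onto the null space of $S_k$. The smallest singular value of an $n\times m$ standard Gaussian matrix is at least $\sqrt m-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$ [5]. Hence $\mathbb E\|\Theta_k^*/B-P_k\|_F^2=o(n)$.

Let $\tilde\Theta_k$ minimize
$$\tilde f_k(\Theta)=f_k(\Theta)+\tau\operatorname{tr}\Theta+\lambda_1\sum_{i\ne j}|\theta_{ij}|$$
over the same set. Comparing it with $\Theta_k^*$ gives
$$\frac{\|\tilde\Theta_k-\Theta_k^*\|_F^2}{2B^2}\le\tau Bm+\lambda_1Bm^{3/2}=o(n).$$
The variables in $U$ are exchangeable. So $\sqrt n(\tilde\theta_{k,ij}/B-P_{k,ij})\to0$ in mean square for $i\ne j$.

The projection $P_k$ is uniformly distributed with rank $m-n$, so $P_{k,ii}\to1/3$ in probability. Given $P_{k,ii}$, the rest of column $i$ is uniform on the sphere of squared radius $P_{k,ii}(1-P_{k,ii})$ in $\mathbb R^{m-1}$. It follows that
$$\sqrt n\,\tilde\theta_{k,ij}/B\ \Rightarrow\ N(0,4/27).$$
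The limit has $L^q$ norm $1/\gamma_q$.

These variables are independent and identically distributed over $k$. Truncate their absolute values at a large constant and apply Hoeffding's inequality to the $q$th powers. For some $c_\epsilon>0$, we obtain
$$\min_{i\ne j}|\tilde{\boldsymbol\theta}_{ij}|_q\ge\frac{B}{(1+\epsilon/2)\gamma_q\sqrt n}\tag{10}$$
with probability at least $1-m^2e^{-c_\epsilon K}\to1$.

**Step 2. A local minimizer on $U$.** Assume (10), and put
$$\kappa=\gamma_q^{-1}\{(1+\epsilon/2)^{-1}-(1+\epsilon)^{-1}\}.$$
Consider the feasible points in the ball $\operatorname{av}\|\Theta_k-\tilde\Theta_k\|_F^2\le\kappa^2B^2/n$. Every such point has
$$|\boldsymbol\theta_{ij}|_q\ge\frac{B}{(1+\epsilon)\gamma_q\sqrt n}\ge t_1\quad\text{for all }i\ne j.\tag{11}$$
On this set, the objective for the block $U$ equals $\operatorname{av}\tilde f_k$ plus a constant, plus an error in $[-m^2p^{-4},0]$. For $q=2$, this uses $\lambda_1=0$.

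On the sphere bounding the ball, strong convexity makes $\operatorname{av}\tilde f_k$ exceed its value at the center by at least $\kappa^2/(2n)$. This is larger than $m^2p^{-4}$ for large $n$. The minimum over the set is attained, because the objective diverges at singular matrices. It therefore lies strictly inside the ball, and is a local minimizer for the block. By (11),
$$\max_k\|\Theta_k\|_2^2\ge m^{-1}\operatorname{av}\|\Theta_k\|_F^2\ge\frac{(m-1)B^2}{4\gamma_1^2n}\ge\frac{B^2}{36}.$$

**Step 3. Extension and counting.** Complete this block to a block diagonal array. Use a global minimizer on $V$, and the entries $1/(S_{k,ii}+\tau)$ on the remaining nodes.

Take any nearby feasible point and delete its entries between blocks. This preserves feasibility and does not decrease any determinant. On the deleted pairs, $|S_{k,ij}|\le4w$, while $\rho(x)\ge16wx$ for $x\le t_0$. The deletion therefore does not increase $L$. Since each block is locally minimal, the completed array is a local minimizer in $\Omega_B$.

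Different sets $U$ give different minimizers. The expected fraction of sets $U$ that violate (10) tends to zero. By Markov's inequality, at least half of them satisfy (10) with probability tending to one. ∎

### 1.5 Proof of Corollary 5

From (2.2), we have $\rho'(t)\ge\lambda_0/2\ge16w$, $\Lambda\ge K\log2$ and
$$t\ge\Lambda v_0/K=\Lambda\lambda_0B_0^2/2.$$
So (A.2) and (A.3) hold with $t_0=t$, and $t\sqrt n/\log p\to\infty$. Also $\mu=1/(2B_0^2)\le1/(4M^2)$. Theorem 2(i) gives (a).

For (b), take $t_1=(1+\epsilon)t$ with $(1+\epsilon)^2\gamma_1\le3.26$. The integral in Theorem 4 is at most $\lambda_0te^{-\epsilon\Lambda}/\Lambda\le p^{-4}$ for large $n$. Finally,
$$B(\tau+\lambda_1\sqrt n)=O(t\sqrt{\log p}+n\lambda_1t)\to0,$$
because $Kt^2\to0$ and $K/\log p\to\infty$. Theorem 4 applies. ∎

## 2 Other Proof

The next lemma is a restricted eigenvalue bound in the manner of [11]. It keeps the exact coefficient on the set $J$. It also shows that choosing $J$ from the data can spoil the bound in only a small aggregate sense over the classes.

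**Lemma 6** *Under (A.1)–(A.3), there is a deterministic sequence $\kappa_n\to0$ for which the following holds with probability tending to one. For every node $i$ and every $J\subset V^c\setminus\{i\}$, there are $\xi_1,\dots,\xi_K\ge0$ with $\sum_k\xi_k^2\le12(|J|+1)w^2$ such that, for all $k$ and $a\in\mathbb R^p$,*
$$(1-\kappa_n)\|\Sigma_k^{1/2}a\|\le\sqrt{|J|/n}\,\|a_J\|+\|S_k^{1/2}a\|+3w\|a_{J'}\|_1+\xi_k\|\Sigma_k^{1/2}a\|,$$
*where $J'=(J\cup V\cup\{i\})^c$.*

**Proof** We use Gordon's comparison theorem [8] in the following form. Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be standard Gaussian, and let $\psi$ be continuous on the unit sphere. Then
$$\mathbb E\min_{\|b\|=1}\{\|Gb\|+\psi(b)\}\ge\mathbb E\|g\|-\mathbb E\max_{\|b\|=1}\{\langle g',b\rangle-\psi(b)\}.$$

Fix $i$ and $J$, and write the data matrix of class $k$ as $G\Sigma_k^{1/2}$. Take $b=\Sigma_k^{1/2}a$ and
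$$\psi(b)=\sqrt{|J|}\,\|a_J\|+3\sqrt{\log p}\,\|a_{J'}\|_1.$$
Let $\Psi_k$ be the resulting minimum, and put $u=\Sigma_k^{1/2}g'$. Since $\|a\|\le\sqrt M$, the maximum on the right is at most
$$\sqrt M\Big\{\|u_{V\cup\{i\}}\|+\big(\|u_J\|-\sqrt{|J|}\big)_++\big\|(|u|-3\sqrt{\log p})_+\big\|\Big\}.$$
The coordinates of $u$ have unit variance, and $u_J$ is standard Gaussian. The expectation of this expression is thus at most $C\sqrt{s+1}$. Therefore $\mathbb E\Psi_k\ge\sqrt n-C\sqrt{s+1}$.

Set $\kappa_n=C\sqrt{(s+1)/n}+n^{-1/4}$ and $\xi_k=(1-\kappa_n-\Psi_k/\sqrt n)_+$. The claimed inequality holds by homogeneity.

It remains to bound the $\xi_k$. Since $\Psi_k$ is a 1-Lipschitz function of $G$, Gaussian concentration gives
$$\mathbb P(\xi_k>x)\le e^{-\sqrt n/2}e^{-nx^2/2}\quad(x\ge0),\qquad\text{so}\qquad \mathbb Ee^{n\xi_k^2/4}\le1+e^{-\sqrt n/2}.$$
The classes are independent and $K\le n$. For large $n$, Markov's inequality gives
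$$\mathbb P\Big(\sum_k\xi_k^2>12(|J|+1)w^2\Big)\le2p^{-3(|J|+1)}.$$
There are at most $p^{D+1}$ pairs $(i,J)$ with $|J|=D$. A union bound completes the proof. ∎
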